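# Reaching Herd Immunity in Network Behavioral-Feedback SIR Epidemics: A Sharp Cube-Root Law for Reciprocal Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small an outbreak can be kept by temporary, arbitrarily targeted restrictions in a network SIR model with protective behavioral feedback, in the limit of a vanishing initial infection. In a homogeneous population, the least final size $Z$ equals the least fraction $V$ whose immunization gives herd immunity. On a network the two can differ widely, because immunity has to be delivered by the infection itself. We first show that, without feedback on prevalence, the attainable final states are exactly the stable subsolutions of the final size equation. We then prove that, for reciprocal contacts and any protective feedback that is inactive at zero prevalence, $Z\le\Psi(V)$ for an explicit function with $\Psi(V)\sim(4V/e^2)^{1/3}$ as $V\to0$. The bound does not depend on the number of nodes or on the reproduction number, and it is attained for every $V\le0.3$. An asymptotically sharp version covers a class of feedbacks on the susceptible fraction. Finally, we show that strong saturating feedback achieves the exponent $1/3$ without any planner when the reproduction number is bounded, whereas arbitrarily weak feedback can multiply the planner's optimum by an unbounded factor.

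## 1 Introduction

Restrictions on social contacts cannot last forever. In the absence of a vaccine, an epidemic therefore ends only when enough individuals have become immune, and a basic question is how many infections this requires. For the classical SIR model of Kermack & McKendrick (1927) the answer is known: sufficiently strong and long interventions stop the outbreak arbitrarily close to the herd immunity threshold $1-1/R_0$ (Bliman et al. 2021, Bliman & Duprez 2021). A well-managed epidemic thus needs no more infections than a vaccination campaign needs doses.

In a network of subpopulations, the threshold is replaced by a set of stable disease-free equilibrium points (Almeida et al. 2021, Alutto et al. 2023). Finding its cheapest point is the optimal vaccination problem, see Hill & Longini (2003), Duijzer et al. (2016) and Delmas et al. (2022a). The immunity produced by an outbreak has mostly been compared with uniform vaccination (Britton et al. 2020, Ball et al. 2023). Its dependence on interventions has been studied for particular policies and network families (Hoffmann et al. 2020, Di Lauro et al. 2021).

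Individuals also react to the epidemic on their own, as modeled already by Capasso & Serio (1978). Alutto et al. (2025) combine both effects in the network behavioral-feedback SIR (NBF-SIR) model. They show that its stability threshold depends only on the interaction matrix at zero prevalence. Following Ellison (2020), they propose that a planner should steer the system as close as possible to the stable equilibrium points with the most susceptible individuals. This leaves open how close the planner can get. Restrictions can prevent infections but cannot create them, so immunizing one subpopulation may require an outbreak in another. We are not aware of an earlier general bound on the resulting loss.

This paper makes three contributions, for the class of protective feedbacks in Assumption 1 and a vanishing initial infection. Let $V$ be the optimal vaccination coverage and $Z$ the least final size under temporary controls.

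First, we determine all attainable final states when the interaction matrix does not depend on prevalence (Theorem 1). This reduces the control problem to a finite-dimensional one on every strongly connected network.

Second, we determine how large $Z$ can be for a given $V$ when contacts are reciprocal. For feedbacks that are inactive at zero prevalence,
$$V\le Z\le\Psi(V),\qquad \Psi(V)\sim(4V/e^2)^{1/3}\quad(V\to0),$$
and the upper bound is attained for every $V\le0.3$ (Theorem 3). For instance, if vaccinating $1\%$ of the population suffices, then an outbreak of about $17.3\%$ always suffices, and on some networks no control does better. Theorem 2 gives the asymptotically sharp bound for feedbacks on the susceptible fraction that satisfy a convexity condition. Without reciprocity there is no nontrivial bound.

Third, we show that feedback on prevalence has two opposite effects. Strong saturating feedback alone achieves the exponent $1/3$ on reciprocal networks with bounded $R_0$, whereas an unmitigated outbreak can have size of order $V^{1/4}$ (Theorem 4 and Example 2). On the other hand, arbitrarily weak feedback can raise the planner's optimum to the order of its cube root (Proposition 3).

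Section 2 sets up the control problem and Section 3 studies the attainable equilibrium points. Section 4 proves the sharp bounds, Section 5 examines the role of prevalence feedback, and Section 6 lists open questions.

### 1.1 Notation

We write $\mathbf 1$ and $\mathbf 0$ for the all-one and all-zero vectors, and $[x]$ for the diagonal matrix with diagonal $x$. Inequalities and scalar functions act entry-wise. The spectral radius of a nonnegative matrix is $\lambda_{\max}$. Given population shares $m_i>0$ with $\sum_im_i=1$, we set $\langle a,b\rangle=\sum_im_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$.

## 2 Model definition

Let $x_i$ and $y_i$ be the susceptible and infected fractions of subpopulation $i=1,\dots,n$, whose share of the population is $m_i$. We choose the time unit so that the recovery rate is $1$. The controlled NBF-SIR model is
$$\dot x_i=-x_i\sum_ju_{ij}(t)A_{ij}(x,y)y_j,\qquad \dot y_i=-\dot x_i-y_i,\tag{1}$$
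on the state space $\mathcal S=\{(x,y)\ge\mathbf 0:\ x+y\le\mathbf 1\}$. A *control* is a measurable map $u:[0,\infty)\to[0,1]^{n\times n}$. It is *temporary* if all its entries equal $1$ after some finite time. The uncontrolled model has $u_{ij}\equiv1$.

We write $z=\mathbf 1-x$ for the cumulative infected fractions and $z^\infty=\lim_{t\to\infty}z(t)$. The following assumption holds throughout.

**Assumption 1.** The interaction matrix $A$ is $\mathcal C^1$ and satisfies
$$0\le A(x,y)\le A(x,\mathbf 0)=[g(x)]N.$$
The matrix $N$ is nonnegative and irreducible, with $R_0:=\lambda_{\max}(N)>1$. The function $g:[0,1]\to(0,\infty)$ is $\mathcal C^1$, with $g(1)=1$ and $s\mapsto sg(s)$ strictly increasing.

The dependence on $y$, which we call *prevalence feedback*, may be non-local and non-monotone. It only has to be protective. The case $g\equiv1$ consists of the feedbacks that are inactive at zero prevalence, and includes the standard network SIR model. Examples 2–4 of Alutto et al. (2025), with the parameters illustrated there, satisfy Assumption 1.

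The network is *reciprocal* if $m_iN_{ij}=m_jN_{ji}$ for all $i,j$, that is, if $N$ is self-adjoint for $\langle\cdot,\cdot\rangle$. This holds when contacts are mutual and the transmission probability per contact is the same in both directions.

Define
$$H(s)=(1-s)g(1-s),\qquad L(s)=\int_0^s\frac{\mathrm d\tau}{H(\tau)}.$$
The function $H$ decreases strictly from $1$ to $0$, and $L$ is a strictly convex increasing bijection from $[0,1)$ to $[0,\infty)$. For $g\equiv1$ we have $H(s)=1-s$ and $L(s)=-\log(1-s)$. The *herd immunity set* and the *optimal vaccination coverage* are
$$\mathcal H=\{z\in[0,1]^n:\ \lambda_{\max}([H(z)]N)\le1\},\qquad V=\min_{\zeta\in\mathcal H}\langle\mathbf 1,\zeta\rangle\in(0,1).$$
For equal shares, the target set $\mathcal X$ of Alutto et al. (2025) consists of the points $\mathbf 1-\zeta$ with $\zeta$ a minimizer.

**Proposition 1.** *Consider (1) with initial state in $\mathcal S$ and $x(0)>\mathbf 0$.*

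*(i) Under every control, $y(t)\to\mathbf 0$ and $z^\infty<\mathbf 1$. Moreover, $\int_0^\infty y\,\mathrm dt=z^\infty-z(0)+y(0)$ and*
$$L(z^\infty)-L(z(0))\le N\big(z^\infty-z(0)+y(0)\big).\tag{2}$$

*(ii) If $y(0)>\mathbf 0$ and the control is temporary, then $z^\infty\in\mathcal H$.*

*(iii) If $\bar z\in\mathcal H$ and $\bar z<\mathbf 1$, then $(\mathbf 1-\bar z,\mathbf 0)$ is a stable equilibrium point of the uncontrolled model in $\mathcal S$.*

*Proof.* See Appendix A. ∎

Point (iii) includes the critical case $\lambda_{\max}=1$, which is not covered by Theorem 1 of Alutto et al. (2025) and is the one we mostly need.

From now on the initial state is $x(0)=(1-\varepsilon)\mathbf 1$, $y(0)=\varepsilon\mathbf 1$.

**Definition 1.** A vector $\bar z$ is *attainable* if there are temporary controls $u^\varepsilon$ under which $z^\infty\to\bar z$ as $\varepsilon\to0$. It is attainable *at vanishing prevalence* if, in addition, $\sup_t\|y(t)\|\to0$. The *least final size* is
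$$Z=\limsup_{\varepsilon\to0}\ \inf_{u\text{ temporary}}\langle\mathbf 1,z^\infty\rangle.$$

**Remark 1.** The controls constructed in Sections 3 and 4 have the form $u_{ij}=u_i$, so they shield the susceptible individuals of each subpopulation. We charge no cost for their intensity or duration. Our lower bounds therefore hold for every more restrictive class of temporary policies.

## 3 Attainable equilibrium points

In this section we describe where the planner can bring the system. Let
$$\mathcal R=\{z\in[0,1)^n:\ L(z)\le Nz\}$$
be the set of subsolutions of the final size equation $L(z)=Nz$. It is convex. It is also compact, since $L(z)\le N\mathbf 1$ on it.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Under temporary controls, every limit point of $z^\infty$ as $\varepsilon\to0$ belongs to $\mathcal R\cap\mathcal H$. Hence*
$$Z\ \ge\ Z_0:=\min_{z\in\mathcal R\cap\mathcal H}\langle\mathbf 1,z\rangle\ \ge\ V.$$

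*(ii) If $A$ does not depend on $y$, then the set of attainable vectors is exactly $\mathcal R\cap\mathcal H$, and $Z=Z_0$.*

*Proof.* (i) By (2), $L(z^\infty)\le Nz^\infty+L(\varepsilon)\mathbf 1$. In particular, the entries of $z^\infty$ stay bounded away from $1$. Let $\varepsilon\to0$ and use Proposition 1(ii).

(ii) Let $\bar z\in\mathcal R\cap\mathcal H$. Leave node $i$ uncontrolled while $z_i(t)<\bar z_i$, and set $u_i=0$ afterwards. The resulting limit $\hat z$ satisfies $\varepsilon\le\hat z_i\le\max\{\bar z_i,\varepsilon\}$.

Let $\theta$ be the minimum of $\hat z_i/\bar z_i$ over the nodes with $\bar z_i>0$, and let $i$ attain it. If $\theta<1$, then node $i$ is never shielded. Integrating $\frac{\mathrm d}{\mathrm dt}L(z_i)=(Ny)_i$ and using the convexity of $L$, we get
$$L(\hat z_i)=L(\varepsilon)+(N\hat z)_i>\theta(N\bar z)_i\ge\theta L(\bar z_i)\ge L(\theta\bar z_i)=L(\hat z_i),$$
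a contradiction. Hence $\hat z_i=\max\{\bar z_i,\varepsilon\}$ for every $i$.

Now lift the control at a time when the state is within $\varepsilon$ of $(\mathbf 1-\hat z,\mathbf 0)$. By Proposition 1(iii), $z^\infty\to\bar z$ as $\varepsilon\to0$. ∎

**Remark 2.** If $g\equiv1$ and $N$ is reciprocal with nonnegative eigenvalues, then $\mathcal H$ is convex (Delmas et al. 2022a). In this case $Z_0$ is the value of a convex program.

**Example 1.** Take two nodes of equal size and $A_{ij}=(2-x_i)/(1+y_1+y_2)$, as in Example 4 of Alutto et al. (2025). Then $H(s)=1-s^2$, $L=\operatorname{artanh}$, and $\mathcal H=\{z_1^2+z_2^2\ge1\}$. Thus $V=1/2$, with targets $(1,0)$ and $(0,1)$.

If $z\in\mathcal R$ and $z_1+z_2\le1.35$, then $z_i\le\tanh1.35<0.875$. This gives $z_1^2+z_2^2\le0.875^2+0.475^2<1$, so $z\notin\mathcal H$. Hence $Z>0.675$, and no temporary control comes near the targets.

The control in Theorem 1(ii) relies on unmitigated growth, which prevalence feedback may suppress. The next result identifies states that can be approached slowly, whatever the feedback.

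**Lemma 1.** *Let $\bar z\in(0,1)^n$, $v>\mathbf 0$ and $\theta\in(0,1)$ satisfy*
$$L(\bar z)\le v,\qquad w:=[H(\bar z)]v\le\bar z,\qquad v=\theta Nw.\tag{3}$$
*Then, for every sufficiently small $\eta>0$ and every $\varepsilon\in(0,\eta]$, there are a control and a finite time $T$ such that $z(T)=\bar z+\varepsilon\mathbf 1$ and $y(t)\le\eta(\mathbf 1+v)$ on $[0,T]$.*

*Proof.* For $c\in[0,1]$, consider the scalar equation
$$P_i'=(1-c)w_i+c\,v_iH(P_i),\qquad P_i(0)=0.$$
The time needed to reach $\bar z_i$ is continuous in $c$. It equals $\bar z_i/w_i\ge1$ for $c=0$ and $L(\bar z_i)/v_i\le1$ for $c=1$. Choosing $c$ separately for each node, we obtain a $\mathcal C^1$ path $P$ with
$$P(0)=\mathbf 0,\qquad P(1)=\bar z,\qquad w\le P'\le[H(P)]v.\tag{4}$$

Fix $\delta>0$ with $(1+\delta)\theta<1$. Define $\sigma$ by $\sigma(0)=0$ and $\dot\sigma=\min\{\varepsilon e^{\delta t},\eta\}$, and define $T$ by $\sigma(T)=1$. Prescribe
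$$z=\varepsilon\mathbf 1+P(\sigma),\qquad x=\mathbf 1-z,\qquad \dot y=\dot z-y,\qquad y(0)=\varepsilon\mathbf 1.$$
For small $\eta$ this curve lies in $\mathcal S$. Since $\dot z\le\eta v$, it satisfies $y\le\eta(\mathbf 1+v)$.

By (4) and $\ddot\sigma\le\delta\dot\sigma$, the vector $D=y-\dot\sigma w/(1+\delta)$ satisfies $\dot D\ge-D$ almost everywhere. Also $D(0)\ge\mathbf 0$, because $w\le\mathbf 1$. Therefore $y\ge\dot\sigma w/(1+\delta)$ on $[0,T]$.

As $\eta\to0$, the difference between $[x]A(x,y)w$ and $[H(P)]Nw=\theta^{-1}[H(P)]v$ tends to zero, uniformly in $t$ and $\varepsilon$. Since $[H(P)]v\ge w>\mathbf 0$, for small $\eta$ we obtain
$$[x]A(x,y)y\ \ge\ \frac{\dot\sigma}{1+\delta}[x]A(x,y)w\ \ge\ \dot\sigma[H(P)]v\ \ge\ \dot z.$$
Thus $u_i=\dot z_i/(x_i(A(x,y)y)_i)$ lies in $[0,1]$ and generates the prescribed curve. ∎

## 4 The cost of herd immunity on reciprocal networks

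We now compare $Z$ with $V$. If the network is reciprocal and $\zeta\in\mathcal H$, then $[H(\zeta)]^{1/2}N[H(\zeta)]^{1/2}$ is self-adjoint with spectral radius at most $1$. Hence
$$\langle h,Nh\rangle\le\sum_{i:\,\zeta_i<1}m_i\frac{h_i^2}{H(\zeta_i)}\qquad\text{whenever }h_i=0\text{ for all }i\text{ with }\zeta_i=1.\tag{5}$$
The central step converts any vaccination profile into an attainable one.

**Proposition 2.** *Let the network be reciprocal and let $\zeta\in\mathcal H$. There is a vector $\bar z<\mathbf 1$, attainable at vanishing prevalence under every prevalence feedback, such that*
$$\sum_{i:\,\bar z_i>\zeta_i}m_i\bar z_i^2\left(\frac1{H(\bar z_i)}-\frac1{H(\zeta_i)}\right)\le\sum_{i:\,\bar z_i<\zeta_i}m_iL(\bar z_i)^2\big(H(\bar z_i)-H(\zeta_i)\big).\tag{6}$$

*Proof.* We first solve (3) for a fixed $\theta\in(1/R_0,1)$, then prove (6) for the solution, and finally let $\theta\to1$.

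*Step 1.* The function $K(s)=s/H(s)$ is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $K\ge L$. For $\tau\ge0$, let $\pi_i(\tau)$ be the point of the interval $[K^{-1}(\tau),L^{-1}(\tau)]$ closest to $\zeta_i$, and put
$$\phi_i(\tau)=\tau H(\pi_i(\tau)).$$
This function is continuous. It satisfies $0<\phi_i(\tau)\le\pi_i(\tau)<1$ for $\tau>0$, and $\phi_i(\tau)/\tau\to1$ as $\tau\to0$.

Let $p>\mathbf 0$ satisfy $Np=R_0p$. Since $\theta R_0>1$, for small $\delta>0$ we have $\delta p\le N\mathbf 1$ and
$$\phi_i(\tau)\ge\frac{\delta p_i}{\theta R_0}\qquad\text{for }\delta p_i\le\tau\le(N\mathbf 1)_i.$$
Therefore $v\mapsto\theta N(\phi_i(v_i))_i$ maps the box $\{\delta p\le v\le N\mathbf 1\}$ into itself. By Brouwer's theorem it has a fixed point $v$.

Set $\bar z_i=\pi_i(v_i)$ and $w_i=\phi_i(v_i)$. Then (3) holds, and the definition of $\pi_i$ gives
$$\bar z_i<\zeta_i\ \Rightarrow\ v_i=L(\bar z_i),\qquad\quad \bar z_i>\zeta_i\ \Rightarrow\ w_i=\bar z_i.\tag{7}$$

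*Step 2.* Let $h_i=v_i\min\{H(\bar z_i),H(\zeta_i)\}$, so that $h\le w$. Using the nonnegativity of the entries of $N$, then reciprocity, and then (5), we get
$$0\le\theta\langle w-h,N(w-h)\rangle=\langle w,v\rangle-2\langle h,v\rangle+\theta\langle h,Nh\rangle\le\langle w-2h,v\rangle+\sum_{i:\,\zeta_i<1}m_i\frac{h_i^2}{H(\zeta_i)}.$$
A node with $\bar z_i\le\zeta_i$ contributes $m_iv_i^2(H(\bar z_i)-H(\zeta_i))$ to the last expression. A node with $\bar z_i>\zeta_i$ contributes $-m_iw_i^2(1/H(\bar z_i)-1/H(\zeta_i))$. Substituting (7) gives (6).

*Step 3.* Denote the vector just constructed by $\bar z^\theta$. Since $[H(\bar z^\theta)]Nw=w/\theta$ and $w>\mathbf 0$, we have $\lambda_{\max}([H(\bar z^\theta)]N)=1/\theta$. Since $L(\bar z^\theta)\le N\mathbf 1$, along some sequence $\theta\to1$ the vectors $\bar z^\theta$ converge to a limit $\bar z<\mathbf 1$. By continuity, $\bar z$ belongs to $\mathcal H$ and satisfies (6).

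By Lemma 1, for all small $\varepsilon$ the state can be steered into any prescribed neighborhood of $(\mathbf 1-\bar z,\mathbf 0)$, keeping prevalence below any prescribed positive level. We then lift the control, and Proposition 1(iii) completes the proof. ∎

**Remark 3.** If $g\equiv1$, $\theta=1$ and every $\pi_i$ is replaced by $K^{-1}$, the fixed point in Step 1 gives the endemic equilibrium of the network SIS model. Delmas et al. (2022b) proved that this equilibrium is a critical vaccination profile. Here each node may instead take any value in an interval, and this freedom yields the sharp constants below.

To state the first bound, define
$$\omega(s)=s^2\left(\frac1{H(s)}-1\right),\qquad M=\sup_{0<a<b\le1}\frac{L(a)^2\,(H(a)-H(b))}{b}.$$
The constant $M$ depends only on $g$. It is finite because $L(a)^2H(a)/a$ is bounded on $(0,1)$.

**Theorem 2.** *Let Assumption 1 hold, with $1/H$ convex on $[0,1)$.*

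*(i) On every reciprocal network,*
$$Z\le V+\omega^{-1}(MV),$$
*and this bound is met by a vector attainable at vanishing prevalence.*

*(ii) For each such $g$, there is a sequence of reciprocal two-node networks with rank-1 matrix $N$ along which $V\to0$ and $Z/\omega^{-1}(MV)\to1$, whatever the prevalence feedback.*

*Proof.* The function $\omega$ is a product of nonnegative increasing convex functions. It is thus a convex increasing bijection from $[0,1)$ to $[0,\infty)$.

(i) Apply Proposition 2 to a vector $\zeta\in\mathcal H$ with $\langle\mathbf 1,\zeta\rangle=V$, and let $\Delta_i=\max\{\bar z_i-\zeta_i,0\}$. When $\Delta_i>0$, convexity gives $1/H(\bar z_i)-1/H(\zeta_i)\ge1/H(\Delta_i)-1$. By Jensen's inequality and (6),
$$\omega(\langle\mathbf 1,\Delta\rangle)\le\sum_im_i\omega(\Delta_i)\le M\sum_im_i\zeta_i=MV.$$
The claim follows from $\bar z\le\zeta+\Delta$.

(ii) Fix $0<a<b\le1$, and let $M'$ be the corresponding quotient in the definition of $M$. For small $s>0$, set
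$$\kappa=\frac{1-H(s)}{H(a)-H(b)},\qquad c_1=\frac{L(a)-\kappa}{s},\qquad m_1=\frac{\kappa}{c_1^2},\qquad m_2=1-m_1,\qquad c_2=\sqrt{\frac{1-\kappa H(b)}{m_2}},$$
and let $N_{ij}=c_ic_jm_j$. Then
$$\lambda_{\max}([H(z)]N)=\kappa H(z_1)+(1-\kappa H(b))H(z_2).$$
In particular $R_0>1$ and $(b,0)\in\mathcal H$. Hence $V\le m_1b=(1+o(1))\,\omega(s)/M'$ as $s\to0$.

Suppose that $z\in\mathcal R$ and $z_2<s$. Since $m_2c_2\le1$, we have $L(z_1)\le\kappa+c_1z_2<L(a)$. It follows that
$$\lambda_{\max}([H(z)]N)>\kappa H(a)+(1-\kappa H(b))H(s)\ge H(s)+\kappa(H(a)-H(b))=1.$$
So $z\notin\mathcal H$, and Theorem 1(i) gives $Z\ge m_2s=(1-o(1))s$.

Letting $M'\to M$ and $s\to0$ along a diagonal sequence, we obtain $MV\le(1+o(1))\omega(s)$. By concavity of $\omega^{-1}$, this implies $\omega^{-1}(MV)\le(1+o(1))s\le(1+o(1))Z$. The reverse inequality follows from (i), because $V=o(\omega^{-1}(MV))$. ∎

For $g\equiv1$ we have $\omega(s)=s^3/(1-s)$ and $M=4/e^2$, which gives the cube-root law
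$$Z\le V+(4V/e^2)^{1/3}.$$
For the fatigue response $g(s)=2-s$ of Example 1 we have $\omega(s)=s^4/(1-s^2)$, and the sharp exponent becomes $1/4$.

When $g\equiv1$, the worst case can be found exactly. Let $\psi(s)=(1-s)\log^2(1-s)$, with $\psi(1)=0$, and define
$$\Psi(\nu)=\max\Big\{\nu a+(1-\nu)b\ :\ a\in[0,1],\ b\in[0,1),\ (1-\nu)\frac{b^3}{1-b}\le\nu\,\psi(a)\Big\}.\tag{8}$$
The function $\psi$ increases on $[0,1-e^{-2}]$ to its maximum $4/e^2$ and is concave on $[1-e^{-2},1]$. In particular, $\Psi(\nu)\sim(4\nu/e^2)^{1/3}$ as $\nu\to0$.

**Theorem 3.** *Let Assumption 1 hold with $g\equiv1$.*

*(i) On every reciprocal network, $Z\le\Psi(V)$, and this bound is met by a vector attainable at vanishing prevalence.*

*(ii) For every $\nu\in(0,0.3]$, there is a reciprocal two-node network with $V=\nu$ and $Z=\Psi(\nu)$, whatever the prevalence feedback.*

*Proof.* (i) Take $\zeta$ and $\bar z$ as in the proof of Theorem 2(i). Write $\bar z_i=\zeta_ia_i+(1-\zeta_i)b_i$, where
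$$(a_i,b_i)=\Big(1,\ \frac{\bar z_i-\zeta_i}{1-\zeta_i}\Big)\ \text{ if }\bar z_i\ge\zeta_i,\qquad (a_i,b_i)=\Big(\frac{\bar z_i}{\zeta_i},\ 0\Big)\ \text{ if }\bar z_i<\zeta_i.$$
In the first case $\bar z_i\ge b_i$, so
$$\bar z_i^2\Big(\frac1{1-\bar z_i}-\frac1{1-\zeta_i}\Big)=\frac{\bar z_i^2\,b_i}{(1-b_i)(1-\zeta_i)}\ge(1-\zeta_i)\,\omega(b_i).$$
In the second case $\bar z_i\le a_i$, so $L(\bar z_i)^2(\zeta_i-\bar z_i)\le\zeta_i\psi(a_i)$. Thus (6) implies
$$\sum_im_i(1-\zeta_i)\,\omega(b_i)\le\sum_im_i\zeta_i\,\psi(a_i).$$

This inequality persists if each $a_i$ is replaced by $\max\{a_i,1-e^{-2}\}$. Let $a$ be the average of these new values with weights $m_i\zeta_i/V$, and let $b$ be the average of the $b_i$ with weights $m_i(1-\zeta_i)/(1-V)$. Jensen's inequality on both sides gives $(1-V)\omega(b)\le V\psi(a)$. Hence
$$\langle\mathbf 1,\bar z\rangle\le Va+(1-V)b\le\Psi(V).$$

(ii) Let $(a,b)$ be a maximizer in (8), and put $\mu=\nu/(1-\nu)\le3/7$. By maximality, $\omega(b)=\mu\psi(a)$ and $a\ge1-e^{-2}$, that is, $L(a)\ge2$. Also $a<1$, because $\omega^{-1}(\mu\psi(s))/(1-s)\to\infty$ as $s\to1$. Since $0<\omega(b)\le12/(7e^2)<1/4=\omega(1/2)$, we have $0<b<1/2$.

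In particular $a>b$. A maximizer remains feasible when $\nu$ increases, so $\Psi$ is strictly increasing on $(0,0.3]$.

Consider the reciprocal network
$$m=(\nu,1-\nu),\qquad N=\begin{pmatrix}0&k\\ \mu k&1\end{pmatrix},\qquad k=\frac{L(a)}{b}.\tag{9}$$
Put $\kappa=\mu k^2=b/((1-a)(1-b))$. From the characteristic polynomial of $[\mathbf 1-z]N$, we see that $z\in\mathcal H$ if and only if
$$z_2\ge F(z_1):=\frac{\kappa(1-z_1)}{1+\kappa(1-z_1)}.$$
The function $F$ is concave, with $F(a)=b$ and $F(1)=0$. The last identity gives $V\le\nu$.

Let $z\in\mathcal R\cap\mathcal H$. If $z_1\ge a$, then $z_2\ge L(z_1)/k\ge b$, so $\langle\mathbf 1,z\rangle\ge\Psi(\nu)$. If $z_1<a$, concavity gives
$$\langle\mathbf 1,z\rangle\ge\nu z_1+(1-\nu)F(z_1)\ge\min\{(1-\nu)F(0),\ \Psi(\nu)\}.$$
This minimum equals $\Psi(\nu)$ provided that $F(0)-b\ge\mu a$. Now $F(0)-b=ab(1-b)/(b+(1-a)(1-b))$, and therefore
$$\frac{\mu a}{F(0)-b}=\frac{\mu}{1-b}+\frac{\mu(1-a)}{b}=\frac{\mu}{1-b}+\frac{b^2}{(1-b)L(a)^2}\le\frac67+\frac18<1.$$

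We conclude that $\Psi(\nu)\le Z_0\le Z\le\Psi(V)$. Since $V\le\nu$ and $\Psi$ is strictly increasing, $V=\nu$ and $Z=\Psi(\nu)$. ∎

Numerically, $\Psi(0.01)\approx0.173$, $\Psi(0.1)\approx0.395$ and $\Psi(0.3)\approx0.615$. The extremal network (9) consists of a small, highly active group whose members can be infected only by a majority that is exactly critical on its own. For $\nu=0.01$ it has $R_0\approx1.8$.

**Corollary 1.** *Let $g\equiv1$. On a reciprocal network with $n$ nodes of equal size,*
$$Z\le\big(1+(2n/e)^{2/3}\big)V.$$
*The supremum of $Z/V$ over these networks is asymptotic to $(2n/e)^{2/3}$ as $n\to\infty$.*

*Proof.* We use the notation of the proof of Theorem 3(i). If $\bar z_i<\zeta_i$, convexity gives $L(\bar z_i)\le\zeta_iL(a_i)$. The right-hand side of (6) is therefore at most $4e^{-2}\sum_i\zeta_i^3/n\le4e^{-2}n^2V^3$. The left-hand side is at least $\langle\mathbf 1,\Delta\rangle^3$, as in the proof of Theorem 2(i). This proves the bound.

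For sharpness, let $n\ge4$, take (9) with $\nu=1/n$, and split node 2 into $n-1$ identical nodes. Averaging $z$ over these nodes preserves $\langle\mathbf 1,z\rangle$ and $\lambda_{\max}([\mathbf 1-z]N)$. By convexity of $L$, it also preserves membership in $\mathcal R$. Hence $Z\ge\Psi(1/n)$ while $V\le1/n$, and $n\Psi(1/n)\sim(2n/e)^{2/3}$. ∎

**Remark 4.** Reciprocity cannot be dropped. Let $g\equiv1$, $m_1=1/k$ and $N=\left(\begin{smallmatrix}0&1\\k&0\end{smallmatrix}\right)$, so that $V\le1/k$. Every $z\in\mathcal R\cap\mathcal H$ satisfies $1-z_1\ge e^{-1}$ and $k(1-z_1)(1-z_2)\le1$, whence $z_2\ge1-e/k$. As $k\to\infty$, we get $V\to0$ and $Z\to1$.

Reciprocity can, however, be relaxed. Suppose that $N$ is reciprocal for other positive weights $\tilde m_i$, as every positive rank-1 matrix is. Then (6) holds with $\tilde m$ in place of $m$. Hence Theorem 2(i) holds with $M$ multiplied by $\max_i(\tilde m_i/m_i)/\min_i(\tilde m_i/m_i)$.

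## 5 The role of prevalence feedback

The controls of Section 4 use full knowledge of the network. We now show that, for bounded $R_0$, simple behavioral responses achieve the same exponent without any planner. Throughout this section $g\equiv1$.

**Theorem 4.** *Consider the uncontrolled model on a reciprocal network.*

*(i) If $A_{ij}=N_{ij}/(1+\alpha y_j)$ with $\alpha>0$, then for all sufficiently small $\varepsilon$,*
$$\langle\mathbf 1,z^\infty\rangle\le V+(3W)^{1/3}+(2R_0W)^{1/2},\qquad W=V+\frac{R_0(R_0+2)}{\alpha}.$$

*(ii) If $A=N/(1+\alpha\|y\|^2)$, then*
$$\limsup_{\alpha\to\infty}\ \limsup_{\varepsilon\to0}\ \langle\mathbf 1,z^\infty\rangle\le V+(3V)^{1/3}+(2R_0V)^{1/2}.$$

*Proof.* In both cases $A_{ij}=N_{ij}f_j(y)$. Suppose that, for some vectors $d,p>\mathbf 0$, the solution satisfies $y\le p$ and $1/(1+d_j)\le f_j(y)\le1$ at all times. We claim that
$$\langle\mathbf 1,z^\infty\rangle\le V+(3W')^{1/3}+(2\langle\mathbf 1,d\rangle W')^{1/2},\qquad W'=V+\langle p,N\mathbf 1\rangle+2\langle p,\mathbf 1\rangle.\tag{10}$$

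Define
$$r_i(t)=\int_0^ty_i\,\mathrm d\tau,\qquad q_i(t)=\int_0^tf_i(y)y_i\,\mathrm d\tau,\qquad \ell=Nq.$$
Then $z=r+y$, $x=(1-\varepsilon)e^{-\ell}$ and $0\le r_i-q_i\le d_iq_i$.

Let $\zeta\in\mathcal H$ satisfy $\langle\mathbf 1,\zeta\rangle=V$, and put $h=[\mathbf 1-\zeta]q$. By reciprocity and $Nh\le\ell$,
$$\langle h,\dot\ell\rangle=\langle h,N\dot h\rangle+\langle Nh,[\zeta]\dot q\rangle\le\frac12\frac{\mathrm d}{\mathrm dt}\langle h,Nh\rangle+\langle\ell,[\zeta]\dot q\rangle.$$
Integrating over $[0,\infty)$ and applying (5) to $h(\infty)$, we obtain
$$\sum_im_i(1-\zeta_i)\int q_i\,\mathrm d(\ell_i-q_i)\le\sum_im_i\zeta_i\int\ell_i\,\mathrm dq_i.\tag{11}$$

We estimate both sides by integrating by parts. The boundary terms vanish because $q(0)=\ell(0)=y(\infty)=\mathbf 0$. For the right-hand side, $\int\ell_i\,\mathrm dz_i\le\int_0^\infty\tau e^{-\tau}\mathrm d\tau=1$, so
$$\int\ell_i\,\mathrm dq_i\le\int\ell_i\,\mathrm dr_i=\int\ell_i\,\mathrm dz_i+\int y_i\,\mathrm d\ell_i\le1+p_i(N\mathbf 1)_i.$$
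For the left-hand side, $\dot\ell_i=\dot z_i/(1-z_i)\ge(1+q_i)\dot z_i$ and $q_i\le1$, so
$$\int q_i\,\mathrm d\ell_i\ge\int(q_i+q_i^2)\,\mathrm dz_i\ge\int(q_i+q_i^2)\,\mathrm dr_i-2p_i.$$
Using $\dot r_i\ge\dot q_i$ and $q_i\ge(r_i-q_i)/d_i$, we deduce
$$\int q_i\,\mathrm d(\ell_i-q_i)\ge\frac{q_i(\infty)^3}{3}+\frac{(z_i^\infty-q_i(\infty))^2}{2d_i}-2p_i.$$

Substituting both estimates into (11) gives
$$\sum_im_i(1-\zeta_i)\left(\frac{q_i(\infty)^3}{3}+\frac{(z_i^\infty-q_i(\infty))^2}{2d_i}\right)\le W'.$$
Since $z_i^\infty\le\zeta_i+(1-\zeta_i)q_i(\infty)+(1-\zeta_i)(z_i^\infty-q_i(\infty))$, claim (10) follows from the Hölder and Cauchy–Schwarz inequalities.

In case (i), we have $\dot y\le N\mathbf 1/\alpha-y$. For small $\varepsilon$ we may thus take $d=N\mathbf 1$ and $p=d/\alpha$. The statement follows from $\langle\mathbf 1,N\mathbf 1\rangle\le\|N\mathbf 1\|\le R_0$.

In case (ii), we have
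$$\frac12\frac{\mathrm d}{\mathrm dt}\|y\|^2\le\Big(\frac{R_0}{1+\alpha\|y\|^2}-1\Big)\|y\|^2,$$
so $\alpha\|y\|^2\le R_0$ at all times when $\varepsilon$ is small. Take $d=R_0\mathbf 1$ and $p_i=\sqrt{R_0/(\alpha m_i)}$, and let $\alpha\to\infty$. ∎

For bounded $R_0$, as $\alpha\to\infty$ and then $V\to0$, this guarantee exceeds the planner's worst case $\Psi(V)$ only by the factor $(3e^2/4)^{1/3}\approx1.77$. In case (ii) all contacts are reduced by the same factor, so the exponent $1/3$ does not rely on targeted shielding. It does require some mitigation, as the next example shows.

**Example 2.** Let $A=N=\left(\begin{smallmatrix}0&k\\1/k&1\end{smallmatrix}\right)$ and $m_1/m_2=k^{-2}$. This network is reciprocal, with $R_0=(1+\sqrt5)/2$ and $V\le k^{-2}$. Without control, every limit point $z$ of $z^\infty$ as $\varepsilon\to0$ is nonzero and solves $L(z)=Nz$. Hence $z_2>0$ and
$$L(z_2)-z_2=\frac{1-e^{-kz_2}}{k}.$$
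As $k\to\infty$ this forces $z_2\to0$. Dividing by $z_2$ then shows that $kz_2\to\infty$, so $z_2\sim\sqrt{2/k}$. The final size is therefore at least $(\sqrt2-o(1))V^{1/4}$.

Prevalence feedback leaves $\mathcal H$ unchanged, and by Theorem 1 it never lowers $Z$ below the value $Z_0$ obtained without it. For $n=1$ it has no effect on $Z$, since (6) forces $\bar z\le\zeta$ or makes its left-hand side positive while its right-hand side vanishes. On reciprocal networks, Theorem 2 and $V\le Z_0$ give $Z\le Z_0+(4Z_0/e^2)^{1/3}$. A loss of this order does occur.

**Proposition 3.** *Fix any $\alpha>0$ and let $A_{ij}=N_{ij}/(1+\alpha y_j)$. There are $c>0$ and reciprocal two-node networks, indexed by small $s>0$, such that $Z_0\le s^3/2$ and $Z\ge cs$.*

*Proof.* Let $\beta=2\log2$, $m_1/m_2=s^3$ and
$$N=\begin{pmatrix}\beta&1/s\\ s^2&1-s/(2-\beta)\end{pmatrix}.$$
A vector $z=\mathbf 1-x<\mathbf 1$ belongs to $\mathcal H$ if and only if
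$$\Big(\frac1{x_1}-\beta\Big)\Big(\frac{z_2}{s\,x_2}+\frac1{2-\beta}\Big)\ge1.\tag{12}$$
Thus $(1/2,0)\in\mathcal R\cap\mathcal H$, and $Z_0\le s^3/2$.

Suppose that the second claim fails. Then there are sequences $s\to0$, $\varepsilon\to0$ and temporary controls along which
$$\frac1s\int_0^\infty y_2\,\mathrm dt=\frac{z_2^\infty}{s}\to0.\tag{13}$$
By Proposition 1(ii) and (12), $\limsup x_1(\infty)\le1/2<1/\beta$.

The function $G(\xi)=\xi-\beta^{-1}\log\xi$ decreases on $(0,1/\beta]$ and satisfies $G(1/2)=G(1)=1>G(1/\beta)$. Let $E=y_1+G(x_1)$, the classical invariant of motion of an isolated node. Then $E(0)\to1$ and $\liminf E(\infty)\ge1$. Moreover, by (1),
$$\dot E\le-y_1+\frac{y_1}{1+\alpha y_1}+\frac{y_2}{\beta s}\le-\frac{\alpha}{1+\alpha}\,y_1^2+\frac{y_2}{\beta s}.\tag{14}$$
Integrating (14) and using (13), we get $\int_0^\infty y_1^2\,\mathrm dt\to0$.

On the other hand, let $\hat t$ be a time at which $x_1=1/\beta$. By (13) and (14), $E(\hat t)\ge E(\infty)-o(1)$, so $y_1(\hat t)\ge1-G(1/\beta)-o(1)$. Since $\dot y_1\ge-y_1$, we have $\int_0^\infty y_1^2\,\mathrm dt\ge y_1(\hat t)^2/2$, which stays bounded away from zero. This is a contradiction. ∎

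Without feedback, the planner lets the small group overshoot its own threshold, and this overshoot protects everyone else. Voluntary distancing reduces the overshoot. The missing immunity must then be supplied through infections in the much larger group.

## 6 Conclusion

We studied which equilibrium points of the NBF-SIR model can be reached by temporary restrictions from a vanishing initial infection. Without prevalence feedback, they are the stable subsolutions of the final size equation. On reciprocal networks with $g\equiv1$, the least final size is at most $\Psi(V)$ under every protective feedback, and this bound is exact for $V\le0.3$. The cheapest stable equilibrium can therefore be far out of reach, but reciprocity limits the loss to a cube root.

Several questions remain open. For $V>0.3$ the bound $\Psi(V)$ is valid, but we have not determined the exact worst case. For a given prevalence feedback, Theorem 1(i) and Proposition 2 give only outer and inner estimates of the attainable set. Finally, our controls may last very long, and it would be useful to quantify the trade-off between duration and final size.

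## Appendix A. Proof of Proposition 1

(i) Existence, uniqueness, invariance of $\mathcal S$ and positivity of $x$ are standard. Both $x$ and $x+y$ are non-increasing, so $y$ converges. Since $\dot x+\dot y=-y$, the function $y$ is integrable. Its limit is therefore $\mathbf 0$, and its integral is as stated. By Assumption 1,
$$\frac{\mathrm d}{\mathrm dt}L(z_i)=\frac{\dot z_i}{H(z_i)}\le(Ny)_i.$$
Integration gives $z^\infty<\mathbf 1$ and (2).

(ii) Suppose that $\lambda_{\max}([H(z^\infty)]N)>1$. This matrix is irreducible, so it has a left Perron vector $p>\mathbf 0$. For large $t$ the control is inactive and, by continuity, $p^T[x]A(x,y)\ge p^T$. Then $p^Ty$ is eventually non-decreasing. It is also positive, since $\dot y\ge-y$. This contradicts $y\to\mathbf 0$.

(iii) Take any sequence of initial states in $\mathcal S$ converging to $(\mathbf 1-\bar z,\mathbf 0)$, and let $\bar z+\Delta$ be a limit point of the corresponding vectors $z^\infty$. Then $\Delta\ge\mathbf 0$. By (2), we have $\bar z+\Delta<\mathbf 1$ and $L(\bar z+\Delta)-L(\bar z)\le N\Delta$. Strict convexity of $L$ gives
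$$\Delta\le[H(\bar z)]N\Delta,$$
with strict inequality in every entry where $\Delta_i>0$.

If $\Delta\ne\mathbf 0$, multiplying by a positive left Perron vector of $[H(\bar z)]N$ gives $\lambda_{\max}([H(\bar z)]N)>1$, which contradicts $\bar z\in\mathcal H$. Hence $z^\infty\to\bar z$ along the sequence. Stability follows because $z(0)\le z(t)\le z^\infty$ and $y(t)\le y(0)+z^\infty-z(0)$ for all $t\ge0$. ∎
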